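\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{The Price of an Unknown Singular Value: Predetermined Relaxation in Primal-Dual Fixed Point Methods for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ribeiro and Richt\'arik showed that a relaxed primal-dual Gauss--Seidel method, deterministic Quartz, solves ridge regression with complexity proportional to $\sqrt\kappa$, where $\kappa$ is the condition number. Its relaxation parameter is computed from the largest singular value of the data. We determine what can be achieved by a predetermined sequence of positive relaxation parameters, the same for all problems, without restarts. For every such sequence, the worst-case number of iterations needed to halve the duality gap is at least
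\[
\kappa^{\,2-(1/2+o(1))/(\log_2\log\kappa)^2}
\]
for arbitrarily large $\kappa$. An explicit sequence attains this bound, including the constant $1/2$. The unaccelerated Jacobi version of the method has the same optimal bound. For both methods we find the exact trade-off between the exponents of $\kappa$ and $\log(1/\eps)$. We also show that when $\kappa$ is known to lie in a moderately wide interval, no predetermined sequence has a smaller worst-case overhead, up to a constant factor, than tuning Quartz to the upper endpoint.
\end{abstract}

\begin{keyword}
Ridge regression \sep primal-dual methods \sep nonstationary relaxation \sep lower bounds.
\MSC 65K05 \sep 65F10 \sep 90C60
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $A\in\R^{d\times N}$ collect $n$ observations with $m$ columns each, so that $N=nm$. Let $y\in\R^N$ collect the responses and let $\lambda>0$. The ridge regression problem and its dual are
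\begin{align*}
\min_{w\in\R^d}\ P(w)&\eqdef\frac1{2n}\|A^Tw-y\|^2+\frac\lambda2\|w\|^2,\\
\max_{\alpha\in\R^N}\ D(\alpha)&\eqdef-\frac1{2\lambda n^2}\|A\alpha\|^2+\frac1n\alpha^Ty-\frac1{2n}\|\alpha\|^2 .
\end{align*}
We measure the quality of $x=(w,\alpha)$ by the duality gap $f(x)=P(w)-D(\alpha)$. If $\sigma_1$ is the largest singular value of $A$, we call
\[
\kappa=1+\frac{\sigma_1^2}{\lambda n}
\]
the {\em condition number}. For $\lambda=1/n$ this is the quantity used in \cite{RR}.

\medskip
{\noindent\bf Two relaxed methods.} The gap vanishes exactly when $w=A\alpha/(\lambda n)$ and $\alpha=y-A^Tw$. Ribeiro and Richt\'arik \cite{RR} relax these two equations either simultaneously or one after the other. We state their methods with a parameter that may vary from step to step.

\begin{center}
\fbox{\begin{minipage}{11cm}
\begin{algorithm}\label{alg}{\bf Jacobi and Quartz with variable relaxation}\end{algorithm}
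{\sc input}: $A$, $y$, $\lambda$, parameters $\theta_1,\theta_2,\ldots>0$, point $x^0=(w^0,\alpha^0)$\\
{\sc for} $k=1,2,\ldots$\\
\hspace*{7mm}$w^k=(1-\theta_k)w^{k-1}+\theta_kA\alpha^{k-1}/(\lambda n)$\\
\hspace*{7mm}$\hat w=w^{k-1}$ (Jacobi) \quad or \quad $\hat w=w^k$ (Quartz)\\
\hspace*{7mm}$\alpha^k=(1-\theta_k)\alpha^{k-1}+\theta_k(y-A^T\hat w)$
\end{minipage}}
\end{center}

Jacobi is called PDFP2 in \cite{RR}, and Quartz is the deterministic form of the method of \cite{QRZ}. By \cite[Theorems 3.5 and 4.6]{RR}, their best constant parameters are $1/\kappa$ and $2/(1+\sqrt\kappa)$, with complexities proportional to $\kappa$ and $\sqrt\kappa$, respectively. Using the fresh primal point therefore accelerates the method.

\medskip
{\noindent\bf Schedules.} Both choices require $\sigma_1$, and no constant parameter works for all data; see \cite[Section 3.4]{RR}. A natural remedy is to let $\theta_k$ vary in a prescribed way. We call a fixed sequence of positive numbers $(\theta_k)_{k\ge1}$ a {\em schedule}. It need not be monotone or bounded, so over-relaxation and very long steps are allowed. The complexity of a method with a given schedule is
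\[
T(\kappa,\eps)\eqdef\sup\ \min\{k: f(x^k)\le\eps f(x^0)\},\qquad 0<\eps\le\tfrac12 .
\]
The supremum is over all starting points and all problems with condition number at most $\kappa$, and $\min\emptyset=\infty$. Thus the method may stop at its first good iterate. We ask how much of the acceleration a schedule can keep.

\subsection{Contributions and literature review}

We prove three results.
\begin{itemize}
\item For Quartz and for Jacobi, every schedule satisfies
\[
T(\kappa,\tfrac12)\ge\kappa^{\,2-(1/2+o(1))/(\log_2\log\kappa)^2}
\]
along a sequence $\kappa\to\infty$, and one schedule satisfies the reverse inequality for all large $\kappa$ (Theorem \ref{th_main}). So the exponent of Quartz rises from $1/2$ to $2$, and its advantage over Jacobi is absent even from the second term of the exponent.

\item Suppose that the complexity is at most $\kappa^{p+o(1)}$ for fixed $\eps$ and at most $(\log(1/\eps))^{q+o(1)}$ for fixed $\kappa$. Then $q>1$. For $1<q\le2$, the least possible $p$ is $q^2/(2(q-1))$ for Quartz and $q/(q-1)$ for Jacobi (Theorem \ref{th_trade}).

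\item Suppose that $\kappa$ is known to lie in $[\kappa_-,\kappa_+]$, with $\kappa_-$ large and $\kappa_+\le\kappa_-^2/\log^6\kappa_-$. Then the smallest worst-case overhead of Quartz relative to $\sqrt\kappa\log(1/\eps)$ is of order $\sqrt{\kappa_+/\kappa_-}$, and a constant parameter attains it (Theorem \ref{th_window}).
\end{itemize}

The reason is that progress on small singular values forces exponential growth on some larger ones, and Quartz cannot cancel this growth later. It can only damp it, at a speed set by the relaxation parameters. As a result, the costs of successive guesses of $\sigma_1$ multiply instead of adding.

Quartz is a two-block successive relaxation method. Constant and variable parameters computed from spectral bounds are classical for such methods \cite{GV,Young}. Recent work on predetermined stepsizes for gradient descent \cite{AP,JH} also assumes that the smoothness constant is known.

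The closest lower bounds are those of Arjevani and Shamir \cite{AS} for oblivious methods. They obtain order $\sqrt\kappa\log(1/\eps)$ when both ends of the spectrum are known, and they exclude an accelerated linear rate when the lower end is unknown. Here the lower end is supplied by $\lambda$ and the upper end is unknown. For particular decreasing stepsizes, an unknown smoothness constant is known to cause an exponentially large transient \cite{BM,YLFH}; see also \cite{HYLH}. Our upper bounds are calculations of the same kind. We know of no earlier lower bound above order $\sqrt\kappa$ that covers all schedules for Quartz. Methods that learn $\|A\|$ from the iterates, such as \cite{LL}, are outside our model.

The proofs borrow several ideas. Lemma \ref{lm_water} is a Poisson--Jensen argument of the type behind Bode's sensitivity integral \cite{Bode}. Lemma \ref{lm_moments} adapts Carmona's formula for transfer matrices \cite{Carmona} and uses the invariance of Cauchy laws \cite{Letac}. The resulting recursion is, on a logarithmic scale, that of online bidding, whose optimal ratio is $4$ \cite{CKNY}. This is the source of $(\sqrt\kappa)^4=\kappa^2$. The second term comes from a discrete form of Kneser's oscillation criterion \cite{Kneser}; a similar correction occurs in bounded search problems \cite{LS}.

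\subsection{Outline}

Section \ref{sec_red} reduces the methods to products of $2\times2$ matrices and constructs the hard problems. Section \ref{sec_growth} contains the estimates behind the lower bounds. Section \ref{sec_opt} analyzes explicit schedules and proves the three theorems. Section \ref{sec_ext} treats variants, and Section \ref{sec_concl} concludes.

Throughout, $\log$ is the natural logarithm and $\ii$ is the imaginary unit. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and statements apply to both methods.

\section{Reduction to Scalar Problems}\label{sec_red}

\subsection{Compact form}

Let $(w^*,\alpha^*)$ be the solution, and put $B=A/\sqrt{\lambda n}$, $u=\sqrt{\lambda n}\,(w-w^*)$ and $v=\alpha-\alpha^*$. Then
\begin{equation}\label{gap}
2nf(x)=u^T(I+BB^T)u+v^T(I+B^TB)v .
\end{equation}
In the bases of singular vectors of $B$, each singular value $s$ gives a pair of coordinates, both with weight $1+s^2$ in \eqref{gap}. A step with parameter $\theta$ multiplies this pair by a matrix $G(\theta,s)$. For Jacobi it is
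\[
J(\theta,s)=\begin{pmatrix}1-\theta&\theta s\\-\theta s&1-\theta\end{pmatrix},
\]
and for Quartz it is
\[
\begin{pmatrix}1&0\\-\theta s&1-\theta\end{pmatrix}\begin{pmatrix}1-\theta&\theta s\\0&1\end{pmatrix}
=J(\theta,s)+\theta^2\begin{pmatrix}0&0\\s&-s^2\end{pmatrix}.
\]
Unpaired coordinates behave as in the case $s=0$. Writing $G_k=G(\theta_k,s)$, we get
\begin{equation}\label{worst}
f(x^k)\le f(x^0)\max_{1+s^2\le\kappa}\|G_k\cdots G_1\|^2 .
\end{equation}
The matrix $J(\theta,s)$ multiplies every squared norm by exactly $1-2\theta+(1+s^2)\theta^2$. From this and the two expressions for Quartz, both methods satisfy
\begin{equation}\label{onestep}
\|G(\theta,s)\|\le(1+\theta+\theta|s|)^2,\qquad
\|G(\theta,s)\|\le1-\theta+\tfrac32(1+s^2)\theta^2 .
\end{equation}

\subsection{A family of hard problems}

Define polynomials $u_k(s),v_k(s)$ and functions $r_k(s),L_k(s)$ by
\[
\begin{pmatrix}u_k\\v_k\end{pmatrix}=G_k\cdots G_1\begin{pmatrix}s\\1\end{pmatrix},\qquad
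r_k=\frac{u_k^2+v_k^2}{1+s^2},\qquad L_k=\log r_k .
\]
We average over $s$ with the probability measure
\[
d\mu(s)=\frac{2\,ds}{\pi(4+s^2)},
\]
which is the harmonic measure of the upper half-plane $\mathbb C_+$ at $2\ii$. For $S>0$, set
\[
\tau_\eps(S)\eqdef\min\Big\{k:\int_{-S}^Sr_k\,d\mu\le\eps\Big\}.
\]
This is nondecreasing in $S$. We omit the subscript when $\eps$ is fixed.

\begin{lemma}\label{lm_hard}
For every $S>0$ and every integer $K\ge0$ there is a problem with condition number at most $1+S^2$ such that, for $x^0=0$ and every schedule,
\[
\frac{f(x^k)}{f(x^0)}\ge\int_{-S}^Sr_k\,d\mu,\qquad k=0,\ldots,K .
\]
In particular, $T(1+S^2,\eps)\ge\tau_\eps(S)$.
\end{lemma}

\begin{proof}
Take $m=1$, $\lambda=1/n$, $A={\rm diag}(s_1,\ldots,s_n)$ and $\|y\|=1$. The initial error of the $j$th pair is $-y_j(s_j,1)/(1+s_j^2)$, so \eqref{gap} gives
\[
f(x^k)/f(x^0)=\sum_jy_j^2\,r_k(s_j).
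\]
For $k\le K$, the function $r_k$ is a linear combination of the functions $s^l/(1+s^2)$ with $0\le l\le4K+2$. By Carath\'eodory's theorem, we can choose finitely many nodes $s_j\in[-S,S]$ and weights $y_j^2$ that reproduce the $\mu$-averages of all these functions over $[-S,S]$. The claim follows because $\mu([-S,S])\le1$.
\end{proof}

\section{Growth on Large Singular Values}\label{sec_growth}

The lower bounds follow the evolution of the {\em total relaxation}
\[
\Lambda_k\eqdef\sum_{j=1}^k\log(1+\theta_j).
\]
For a set $I$ with $\mu(I)>0$ we write $\langle\phi\rangle_I=\mu(I)^{-1}\int_I\phi\,d\mu$.

\subsection{Relaxation forces growth}

\begin{lemma}\label{lm_water}
For $k\ge1$ we have $\int_\R L_k\,d\mu\ge2\Lambda_k$. Moreover, there is an absolute constant $K_0$ such that
\[
\int_{|s|>R}L_k\,d\mu\le\Lambda_k\qquad\text{whenever } R\ge16\text{ and }R\Lambda_k\ge K_0k .
\]
\end{lemma}

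\begin{proof}
Let $E_k=v_k-\ii u_k$, so that $r_k=|E_k/E_0|^2$ on the real line. We claim that $E_k(2\ii)$ is real and that
\begin{equation}\label{at2i}
E_k(2\ii)\ge(1+\theta_k)E_{k-1}(2\ii),\qquad E_0(2\ii)=3 .
\end{equation}
For Jacobi this follows from $E_k=(1-\theta_k-\ii\theta_ks)E_{k-1}$.

For Quartz, put $s=2\ii$, $\hat u_k=-\ii u_k$ and $g_k=2v_k-\hat u_k$. Then $\hat u_0=2$, $g_0=0$ and
\[
\hat u_k=\hat u_{k-1}+\theta_kg_{k-1},\qquad g_k=(1-\theta_k)^2g_{k-1}+3\theta_k\hat u_k .
\]
By induction, $g_k\ge0$ and $\hat u_k\ge\hat u_{k-1}>0$. Since $E_k=v_k+\hat u_k$, we obtain
\[
E_k=(1-\theta_k)E_{k-1}+2\theta_k(v_{k-1}+\hat u_k)\ge(1+\theta_k)E_{k-1}.
\]

A nonzero polynomial $E$ satisfies $\int\log|E|\,d\mu\ge\log|E(2\ii)|$, with equality if it has no zero in $\mathbb C_+$. Equality holds for $E_0=1-\ii s$. Hence \eqref{at2i} gives the first assertion. It also shows that $r_k$ is a nonzero rational function, so $L_k$ is $\mu$-integrable.

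For $|s|\ge1$, \eqref{onestep} gives $L_k(s)\le4\sum_{j\le k}\log(1+2\theta_j|s|)$. We use
\[
1+2\theta|s|\le(1+\theta)\big(1+2|s|\log(1+\theta)\big)
\]
and concavity of the logarithm to get $L_k(s)\le4\Lambda_k+4k\log(1+2|s|\Lambda_k/k)$. Therefore
\[
\int_{|s|>R}L_k\,d\mu\le\frac{16\Lambda_k}{\pi R}+\frac{32\Lambda_k}{\pi}\int_{2R\Lambda_k/k}^\infty\frac{\log(1+\xi)}{\xi^2}\,d\xi .
\]
The first term is at most $\Lambda_k/\pi$. The second is at most $\Lambda_k/2$ if $K_0$ is large enough.
\end{proof}

\subsection{Growth cannot be cancelled}

The Quartz matrices do not commute, and their products can contract one direction very strongly. We must show that later steps cannot use this to remove earlier growth on a whole range of singular values.

We first change variables. Put $t=\sqrt{1+s^2}$ and $h_k=(sv_k-u_k)/t$. Direct substitution shows that, for Quartz, $(u_k,h_k)=s\,(U_k(t),H_k(t))$, where $U_0=1$, $H_0=0$ and
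\begin{equation}\label{hb}
U_k=U_{k-1}+\theta_ktH_{k-1},\qquad H_k=(1-\theta_k)^2H_{k-1}-\theta_ktU_k .
\end{equation}
This is a heavy ball recurrence. The coefficient $(1-\theta_k)^2$ is nonnegative even when $\theta_k>1$, which lets us treat all positive parameters at once.

From now on we regard $U_k$ and $H_k$ as polynomials in a free variable $t$; note that $U_k(0)=1$. Let $e_k=U_k^2+H_k^2$ and $d\nu(t)=dt/(\pi(1+t^2))$.

\begin{lemma}\label{lm_moments}
The solution of \eqref{hb} has the following properties.
\begin{itemize}
\item[(a)] If $0\le j<k$ and $\theta_{j+1},\ldots,\theta_k\le\frac12$, then $\int(e_j/e_k)\,d\nu\le3\exp(4(\Lambda_k-\Lambda_j))$.
\item[(b)] If $\theta_k>\frac12$, then $\int(e_{k-1}/e_k)^{1/8}\,d\nu\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M_k=-H_k/U_k$. Then $M_0=0$, $M_1=\theta_1t$ and
\[
M_k=\theta_kt-\frac{(1-\theta_k)^2}{\theta_kt-1/M_{k-1}},\qquad k\ge2 .
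\]
The half-plane $\mathbb C_+$ is closed under addition and under $z\mapsto-1/z$. Hence, for $k\ge1$, $M_k$ maps $\mathbb C_+$ into itself, and $M_k(\ii)$ is purely imaginary.

(a) Let $(\tilde U_l,\tilde H_l)_{j\le l\le k}$ be the solution of \eqref{hb} with final value $(\tilde U_k,\tilde H_k)=(1,\ii)$, and put $W_l=\tilde H_l/\tilde U_l$. Then
\[
W_k=\ii,\qquad-\frac1{W_{l-1}}=\theta_lt-\frac{(1-\theta_l)^2}{W_l+\theta_lt}.
\]
By backward induction, $W_l$ is finite with positive imaginary part whenever $\im t\ge0$. At $t=\ii$ we have $W_l=\ii\gamma_l$, where
\[
\gamma_k=1,\qquad\frac1{\gamma_{l-1}}=\theta_l+\frac{(1-\theta_l)^2}{\gamma_l+\theta_l}.
\]
The right side decreases with $\gamma_l$. It is at most $1$ for $\gamma_l=1$, and it equals $(1+\theta_l+2\theta_l^2)/(3+\theta_l)\ge1/3$ for $\gamma_l=3$. Thus $1\le\gamma_l\le3$ for all $l$.

Step $l$ of \eqref{hb} has determinant $(1-\theta_l)^2$. Let $\Delta=\prod_{l=j+1}^k(1-\theta_l)^2$ and let $t$ be real with $U_j(t)\neq0$. Compare at times $j$ and $k$ the determinant formed by the solutions $(U,H)$ and $(\tilde U,\tilde H)$. Do the same for the real and imaginary parts of $(\tilde U,\tilde H)$. This gives
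\[
\ii U_k-H_k=\Delta\,U_j\tilde U_j(M_j+W_j),\qquad1=\Delta\,|\tilde U_j|^2\im W_j .
\]
The first left side has squared modulus $e_k$, and $e_j=U_j^2(1+M_j^2)$. Consequently,
\begin{equation}\label{carmona}
\Delta\,\frac{e_j}{e_k}=\frac{(1+M_j^2)\im W_j}{|M_j+W_j|^2}=\im F,
\qquad F\eqdef\frac{M_jW_j-1}{M_j+W_j}.
\end{equation}
The function $F$ maps $\mathbb C_+$ into itself. Indeed, $F=-1/W_0$ if $j=0$, and otherwise
\[
F=\frac{-1}{(-1/M_j)+(-1/W_j)}+\frac{-1}{M_j+W_j}.
\]
A positive harmonic function dominates the Poisson integral of its boundary values. Writing $M_j(\ii)=\ii a$ with $a\ge0$, we get
\[
\int\im F\,d\nu\le\im F(\ii)=\frac{a\gamma_j+1}{a+\gamma_j}\le\gamma_j\le3 .
\]
Finally, $(1-\theta)^{-1}\le(1+\theta)^2$ for $0<\theta\le\frac12$, so $1/\Delta\le\exp(4(\Lambda_k-\Lambda_j))$. Together with \eqref{carmona}, this proves (a).

(b) Let $\eta=-\theta_kH_{k-1}/U_k$. Then $U_{k-1}/U_k=1+t\eta$, so for almost every real $t$,
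\[
\frac{e_{k-1}}{e_k}\le(1+t\eta)^2+\frac{\eta^2}{\theta_k^2}\le5(1+t^2)(1+\eta^2).
\]
If $k=1$, then $\eta=0$. Otherwise $\eta=-\theta_k/(\theta_kt-1/M_{k-1})$ is a real rational function that maps $\mathbb C_+$ into itself, and $\eta(\ii)=\ii\gamma$ with $0<\gamma<1$. For $\xi>0$, the function $\exp(\ii\xi\eta)$ is bounded and holomorphic in $\mathbb C_+$, so
\[
\int\exp(\ii\xi\eta)\,d\nu=\exp(-\xi\gamma).
\]
Hence $\eta$ has the same law under $\nu$ as $\gamma t$. In both cases the Cauchy--Schwarz inequality yields
\[
\int(e_{k-1}/e_k)^{1/8}\,d\nu\le5^{1/8}\int(1+t^2)^{1/4}\,d\nu<\infty .\qedhere
\]
\end{proof}

The next bound depends on the total relaxation, but not on the number of steps or on the amount of earlier growth.

\begin{lemma}\label{lm_irrev}
Let $I\subset\{|s|\ge1\}$ be a Borel set with $\mu(I)>0$, and let $0\le j\le k$. Then
\[
\langle L_j-L_k\rangle_I\le C(1+\Lambda_k)\log\frac2{\mu(I)} .
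\]
\end{lemma}

\begin{proof}
For Jacobi and $|s|\ge1$, we have $r_l/r_{l-1}\ge(1-\theta_l)^2+\theta_l^2\ge(1+\theta_l)^{-4}$. So $L_j-L_k\le4\Lambda_k$ pointwise.

Consider Quartz. For $|s|\ge1$ we have
\[
\tfrac12(u_l^2+h_l^2)\le u_l^2+v_l^2\le4(u_l^2+h_l^2),
\]
so $L_j-L_k\le\log(e_j/e_k)+\log8$, with $e_j,e_k$ evaluated at $t=\sqrt{1+s^2}$. The image of the restriction of $\mu$ to $\{|s|\ge1\}$ under $s\mapsto t$ is at most $4\sqrt2\,\nu$. Thus, for a function $\phi(t)$ that is positive almost everywhere, Jensen's inequality gives
\begin{equation}\label{jensen}
\langle\log\phi\rangle_I\le\log\Big(\frac{4\sqrt2}{\mu(I)}\int\phi\,d\nu\Big).
\end{equation}

Split the steps $j+1,\ldots,k$ into single steps with $\theta_l>\frac12$ and maximal runs of steps with $\theta_l\le\frac12$. There are at most $1+2\Lambda_k/\log(3/2)$ pieces, and $\log(e_j/e_k)$ is the sum of the corresponding logarithms over the pieces. Apply \eqref{jensen} and Lemma \ref{lm_moments} to each. A single step contributes at most $C\log(2/\mu(I))$. A run contributes at most this amount plus four times the increase of $\Lambda$ along it. Summing proves the lemma.
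\end{proof}

\subsection{From one scale to the next}

Fix $\eps\in(0,\frac12]$, and write $\Lambda(S)=\Lambda_{\tau(S)}$ when $\tau(S)$ is finite.

\begin{proposition}\label{pr_key}
Let $S\ge16$ and $\tau(S)<\infty$. Then $\Lambda(S)\ge c\log(1/\eps)$. Moreover, there is $R\ge2S$ such that
\begin{equation}\label{key1}
R\,\Lambda(S)\le C\tau(S)
\end{equation}
and, if $\tau(R)<\infty$,
\begin{equation}\label{key2}
\Lambda(R)\ge c\,\frac{R}{\log^3R}\,\Lambda(S).
\end{equation}
\end{proposition}

\begin{proof}
Put $k=\tau(S)$ and $\Lambda=\Lambda_k$. We have $\sum_{j\le k}\theta_j\le\exp(\Lambda)-1$, and $G(\theta,s)$ is within $C\theta$ of the identity for $|s|\le16$ and $\theta\le1$. If $\Lambda$ were below a small absolute constant, we would have $r_k\ge3/4$ on $[-16,16]$. This is impossible because $\mu([-16,16])>2/3$. So $\Lambda\ge c$.

Next, Jensen's inequality and Lemma \ref{lm_irrev} with $j=0$ and $I=[1,2]$ give
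\[
\log(\mu(I)/\eps)\le-\langle L_k\rangle_I\le C(1+\Lambda).
\]
Together with $\Lambda\ge c$, this proves the first assertion.

Since $L_k\le r_k-1$, we have $\int_{-S}^SL_k\,d\mu\le0$. By Lemma \ref{lm_water}, it follows that $\int_{|s|>S}L_k\,d\mu\ge2\Lambda$, and then that $S\Lambda<K_0k$. Let $l_0\ge1$ be the least integer with $2^{l_0}S\Lambda\ge K_0k$, and set $I_l=\{2^{l-1}S<|s|\le2^lS\}$. The same lemma gives
\[
\sum_{l=1}^{l_0}\int_{I_l}L_k\,d\mu\ge\Lambda .
\]
As $\sum_l1/(2l^2)<1$, some $l\le l_0$ has $\int_{I_l}L_k\,d\mu\ge\Lambda/(2l^2)$. Take $R=2^lS$ and $I=I_l$. Then $R\Lambda<2K_0k$, which is \eqref{key1}. Also $l\le\log_2R$ and $c/R\le\mu(I)\le C/R$, so
\[
\langle L_k\rangle_I\ge c\,\Lambda R/\log^2R .
\]
Let $k'=\tau(R)\ge k$ be finite. Jensen's inequality gives $\langle L_{k'}\rangle_I\le\log(\eps/\mu(I))\le C\log R$. By Lemma \ref{lm_irrev},
\[
c\,\Lambda R/\log^2R\le C(1+\Lambda_{k'})\log R .
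\]
Since $\Lambda_{k'}\ge c$, this proves \eqref{key2}.
\end{proof}

\section{Optimal Schedules}\label{sec_opt}

\subsection{Convergence analysis}

We first record a nonasymptotic bound for small nonincreasing parameters.

\begin{lemma}\label{lm_stable}
For Quartz, if $1+s^2\le\kappa$ and $1/(2\sqrt\kappa)\ge\theta_j\ge\cdots\ge\theta_k$, then
\[
\|G_k\cdots G_j\|^2\le9\prod_{l=j}^k(1-\theta_l)^2 .
\]
\end{lemma}

\begin{proof}
For $z=(u,v)\in\R^2$, let $Q_\theta(z)=\|z\|^2+\theta u(sv-u)$. If $(u',v')=G(\theta,s)z$, then
\[
Q_\theta(u',v')=(1-\theta)(u'^2+vv')=(1-\theta)^2(uu'+v^2)=(1-\theta)^2Q_\theta(z).
\]
We have $|u(sv-u)|\le\sqrt\kappa\|z\|^2$. Hence, for $0<\theta'\le\theta\le1/(2\sqrt\kappa)$,
\[
\tfrac12\|z\|^2\le Q_\theta(z)\le\tfrac32\|z\|^2,\qquad
Q_{\theta'}(z)\le\big(1+2\sqrt\kappa(\theta-\theta')\big)Q_\theta(z).
\]
All changes of parameter together cost a factor of at most $\exp(1)<3$, and the comparison with $\|z\|^2$ costs a factor of $3$.
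\end{proof}

\begin{proposition}\label{pr_power}
Let $\theta_k=k^{-\beta}$ with $0<\beta\le\frac12$, and let $\kappa\ge2$. There is a constant $C_\beta$, depending only on $\beta$, such that
\begin{align*}
T(\kappa,\eps)&\le C_\beta\Big(\kappa^{\frac1{2\beta(1-\beta)}}+(\log\tfrac1\eps)^{\frac1{1-\beta}}\Big)&&\text{for Quartz},\\
T(\kappa,\eps)&\le C_\beta\Big((\kappa\log\kappa)^{\frac1\beta}+(\log\tfrac1\eps)^{\frac1{1-\beta}}\Big)&&\text{for Jacobi}.
\end{align*}
\end{proposition}

\begin{proof}
For Quartz, let $k_0=\lceil(2\sqrt\kappa)^{1/\beta}\rceil$. Use the first bound of \eqref{onestep} up to step $k_0$ and Lemma \ref{lm_stable} afterwards. For $k>k_0$, \eqref{worst} gives
\[
\log\frac{f(x^k)}{f(x^0)}\le8\sqrt\kappa\sum_{j\le k_0}\theta_j+\log9-2(k\theta_k-k_0)\le C_\beta\kappa^{\frac1{2\beta}}-2k^{1-\beta}.
\]
For Jacobi, the same logarithm is at most
\[
\sum_{j\le k}(\kappa\theta_j^2-2\theta_j)\le\kappa k^{1-2\beta}(1+\log k)-2k^{1-\beta}.
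\]
In each case the right side is at most $\log\eps$ once $k$ reaches the stated bound.
\end{proof}

The best power, $\beta=\frac12$, gives the exponent $2$. A slightly faster decay improves on it by a subpolynomial factor.

\begin{proposition}\label{pr_best}
Let $\theta_k=1$ for $k<16$ and
\begin{equation}\label{best}
\theta_k=k^{-\frac12-\frac1{4\log_2\log k}},\qquad k\ge16 .
\end{equation}
For every $b<\frac12$ and every fixed $\eps$, we have $T(\kappa,\eps)\le\kappa^{2-b/(\log_2\log\kappa)^2}$ for all large $\kappa$.
\end{proposition}

\begin{proof}
We may assume $b>0$. Put $X=\log\kappa$, $\zeta=\log_2X$ and $k=\lfloor\kappa^{2-b/\zeta^2}\rfloor$. Let $k_0\ge16$ be the first index with $\kappa\theta_{k_0}^2\le1$. For large $\kappa$ we have $k_0\le\kappa+1<k\le\kappa^2$.

The sequence $j\theta_j^2$ decreases for $j\ge16$, so $\kappa\theta_j^2\le k_0/j$ for $j\ge k_0$. Use the first bound of \eqref{onestep} up to step $k_0$ and the second afterwards. For $1+s^2\le\kappa$,
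\begin{equation}\label{upper}
\begin{split}
\log\|G_k\cdots G_1\|&\le k_0\log(9\kappa)-(k\theta_k-k_0)+\tfrac32k_0\log k\\
&\le Ck_0X-k\theta_k .
\end{split}
\end{equation}

Write $g(Y)=1/(2\log_2Y)$. Then $\log k_0=Y+o(1)$, where $Y$ is the large solution of $Y(1+g(Y))=X$. Since $\log_2Y=\zeta+O(1/\zeta)$, we have $g(Y)=1/(2\zeta)+O(\zeta^{-3})$, and therefore
\[
\log k_0=X\Big(1-\frac1{2\zeta}+\frac1{4\zeta^2}+O(\zeta^{-3})\Big).
\]
On the other hand, $\log_2\log k=\zeta+1+O(\zeta^{-2})$, so
\[
\log(k\theta_k)=\frac{\log k}2\big(1-g(\log k)\big)=X\Big(1-\frac1{2\zeta}+\frac{1-b}{2\zeta^2}+O(\zeta^{-3})\Big).
\]
The difference is $(1-2b+o(1))X/(4\zeta^2)$, which grows faster than $\log X$. Hence the right side of \eqref{upper} tends to $-\infty$, and \eqref{worst} completes the proof.
\end{proof}

\subsection{Complexity results}

Proposition \ref{pr_key} directly settles the case in which $\kappa$ is known approximately. In the next theorem the schedule may depend on $\kappa_-$, $\kappa_+$ and $\eps$.

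\begin{theorem}\label{th_window}
Let $257\le\kappa_-\le\kappa_+$ and $0<\eps\le\frac12$. For every schedule,
\[
\Gamma\eqdef\sup_{\kappa_-\le\kappa\le\kappa_+}\frac{T(\kappa,\eps)}{\sqrt\kappa\log(1/\eps)}
\ \ge\ c\,\min\Big\{\sqrt{\frac{\kappa_+}{\kappa_-}},\ \frac{\sqrt{\kappa_-}}{\log^3\kappa_-}\Big\}.
\]
Quartz with $\theta_k\equiv1/(2\sqrt{\kappa_+})$ has $\Gamma\le C\sqrt{\kappa_+/\kappa_-}$. This choice is therefore optimal up to an absolute constant whenever $\kappa_+\le\kappa_-^2/\log^6\kappa_-$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lm_stable}. For the lower bound, assume $\Gamma<\infty$ and put $S_\pm=\sqrt{\kappa_\pm-1}$ and $\ell=\log(1/\eps)$. By Lemma \ref{lm_hard}, $\tau(S)\le2\Gamma S\ell$ on $[S_-,S_+]$.

Let $R$ be given by Proposition \ref{pr_key} for $S=S_-$. Since $\Lambda(S_-)\ge c\ell$, \eqref{key1} gives $R\le C\Gamma S_-$. If $R>S_+$, then $\Gamma\ge cS_+/S_-$ and we are done.

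Otherwise \eqref{key2} gives $\Lambda(R)\ge c\ell R/\log^3R$. Applying \eqref{key1} with $R$ in the role of $S$ gives $R\Lambda(R)\le C\tau(R)\le C\Gamma R\ell$. Hence $\Gamma\ge cR/\log^3R\ge c\sqrt{\kappa_-}/\log^3\kappa_-$.
\end{proof}

When nothing is known about $\kappa$, we iterate the proposition.

\begin{lemma}\label{lm_seq}
Let $\eps=\frac12$, and suppose that $\tau(S)\le S^{a(S)}$ for all large $S$, where $a(\cdot)$ is bounded. Then there are a sequence $S_j\to\infty$ and a number $\omega\in(0,1)$ such that
\[
X_j=\log S_j,\qquad Y_j=\log\Lambda(S_j),\qquad\rho_j=Y_j/X_j,\qquad a_j=a(S_j)
\]
satisfy $Y_j\to\infty$ and, as $j\to\infty$,
\begin{gather}
X_{j+1}+Y_j\le\log\tau(S_j)+C,\label{s1}\\
1\le X_{j+1}/X_j\le a_j-\rho_j+O(\omega^j),\label{s2}\\
\rho_{j+1}\ge1+\frac{Y_j}{X_{j+1}}-O(\omega^j)\ge\frac{a_j}{a_j-\rho_j}-O(\omega^j).\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
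Choose $S_0$ large, and let $S_{j+1}$ be the number $R$ that Proposition \ref{pr_key} assigns to $S_j$. Then $X_{j+1}\ge X_j+\log2$, \eqref{key1} becomes \eqref{s1}, and \eqref{key2} becomes
\begin{equation}\label{s4}
Y_{j+1}\ge Y_j+X_{j+1}-3\log X_{j+1}-C .
\end{equation}
In particular $Y_j\to\infty$. Let $\bar a=\sup a$. For large $j$, \eqref{s1} gives $Y_j\le\bar aX_j$, and \eqref{s4} gives
\[
Y_{j+1}\ge Y_j+X_j/2\ge\big(1+1/(2\bar a)\big)Y_j.
\]
So $Y_j$, and hence $X_j$, grows at least geometrically. Thus $(\log X_j)/X_j=O(\omega^j)$ for some $\omega<1$.

Dividing \eqref{s1} by $X_j$ gives \eqref{s2}. Dividing \eqref{s4} by $X_{j+1}$ gives the first inequality of \eqref{s3}. The second follows from $Y_j/X_{j+1}=\rho_jX_j/X_{j+1}$ and \eqref{s2}, which also shows that $a_j-\rho_j\ge1-o(1)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th_main}
Consider Quartz or Jacobi.
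\begin{itemize}
\item[(a)] For every schedule and every $b>\frac12$, there are arbitrarily large $\kappa$ with
\[
T(\kappa,\tfrac12)>\kappa^{\,2-b/(\log_2\log\kappa)^2}.
\]
\item[(b)] For every $b<\frac12$, the schedule \eqref{best} satisfies the opposite inequality for all large $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is Proposition \ref{pr_best}. Suppose that (a) fails, and fix $b'\in(1,2b)$. By Lemma \ref{lm_hard}, with $\eps=\frac12$,
\begin{equation}\label{toogood}
\tau(S)\le S^{\,4-b'/(\log_2\log S)^2}\qquad\text{for all large }S .
\end{equation}
We show that no schedule satisfies \eqref{toogood} with $b'>1$.

Apply Lemma \ref{lm_seq} with $a_j=4-\delta_j$, where $\delta_j=b'/(\log_2X_j)^2\to0$. By \eqref{s3},
\begin{equation}\label{riccati}
\rho_{j+1}-\rho_j\ge\frac{(\rho_j-2)^2+\delta_j(\rho_j-1)}{4-\delta_j-\rho_j}-O(\omega^j).
\end{equation}
For large $j$ we have $\rho_j>0$, the denominator lies in $[\frac12,4]$ by \eqref{s2}, and the numerator is nonnegative. So $\rho_j$ is bounded and nondecreasing up to summable errors. It converges, and \eqref{riccati} forces the limit to be $2$.

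Now \eqref{s2} gives $\limsup X_{j+1}/X_j\le2$. Hence $\log_2X_j\le(1+o(1))j$, and $\delta_j\ge(b'-o(1))/j^2$. With $d_j=2-\rho_j$, inequality \eqref{riccati} becomes
\begin{equation}\label{kneser}
d_j-d_{j+1}\ge\Big(\frac12-o(1)\Big)\Big(d_j^2+\frac{b'}{j^2}\Big).
\end{equation}
Thus $d_j$ eventually decreases strictly to $0$, so it is eventually positive. For large $j$,
\[
\frac1{d_{j+1}}-\frac1{d_j}\ge\frac{d_j-d_{j+1}}{d_j^2}\ge\frac13 ,
\]
so $\chi=\liminf jd_j$ is finite. Sum \eqref{kneser} from $j$ to infinity, multiply by $j$ and take the lower limit. This gives $\chi\ge(\chi^2+b')/2$, that is, $(\chi-1)^2\le1-b'<0$, a contradiction.
\end{proof}

Part (a) cannot hold for all large $\kappa$. After any $k_0$ steps with parameters at most $1$, switching to $1/(2\sqrt\kappa)$ gives $T(\kappa,\frac12)=O(k_0\sqrt\kappa\log\kappa)$, by \eqref{onestep} and Lemma \ref{lm_stable}. A schedule can therefore be nearly optimal along a sufficiently sparse sequence of condition numbers.

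The two methods do differ when high accuracy is required. For $p,q>0$, say that a schedule has {\em type} $(p,q)$ if
\begin{align*}
T(\kappa,\eps)&\le\kappa^{p+o(1)}&&\text{as }\kappa\to\infty,\text{ for each fixed }\eps,\\
T(\kappa,\eps)&\le(\log\tfrac1\eps)^{q+o(1)}&&\text{as }\eps\to0,\text{ for each fixed }\kappa .
\end{align*}

\begin{theorem}\label{th_trade}
Let $\bar q=\min\{q,2\}$. A schedule of type $(p,q)$ exists if and only if $q>1$ and
\[
p\ge\frac{\bar q^{\,2}}{2(\bar q-1)}\quad\text{for Quartz},\qquad
p\ge\frac{\bar q}{\bar q-1}\quad\text{for Jacobi}.
\]
In that case $\theta_k=k^{-(1-1/\bar q)}$ is such a schedule.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{pr_power}. Conversely, consider a schedule of type $(p,q)$ and fix $q'>q$ and $a>2p$. In this proof, constants may depend on these choices.

For large $k$, define $\eps$ by $\log(1/\eps)=k^{1/q'}$. Then $\tau_\eps(16)\le T(257,\eps)\le k$, so Proposition \ref{pr_key} gives
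\begin{equation}\label{mass}
\Lambda_k\ge ck^{1/q'} .
\end{equation}
After decreasing $c$, this holds for all $k\ge1$.

Now take $\eps=\frac12$ and apply Lemma \ref{lm_seq} with the constant function $a$. By \eqref{s1} and \eqref{mass},
\[
X_{j+1}\le(q'-1)Y_j+C .
\]
Since $X_{j+1}\ge X_j\ge Y_j/a$ for large $j$, we get $q'-1\ge1/a$. This holds for every $q'>q$, so $q>1$. The first inequality of \eqref{s3} then shows that $\rho=\liminf\rho_j$ satisfies $\rho\ge q/(q-1)$. The second gives $\rho\ge a/(a-\rho)$, that is,
\[
a\ge\frac{\rho^2}{\rho-1}.
\]
The right side is at least $4$ and is increasing for $\rho\ge2$. Hence $a\ge\bar q^{\,2}/(\bar q-1)$. Letting $a\downarrow2p$ proves the bound for Quartz, and the bound $p\ge2$ for Jacobi.

It remains to show that $p\ge q/(q-1)$ for Jacobi. For $\kappa\ge2$ and $\theta>0$,
\[
\log(1-2\theta+\kappa\theta^2)\ge\log(1+\theta)-5/\kappa .
\]
Indeed, $1-2\theta+\kappa\theta^2$ is at least $1+\theta$ when $\theta\ge3/\kappa$, and it is always at least $1-1/\kappa$. Take the scalar problem with $1+s^2=\kappa$, and let $k\le T(\kappa,\frac12)$ be the first step at which its gap is halved. Summing the inequality over the steps gives $\Lambda_k\le5k/\kappa$. By \eqref{mass}, $k^{1-1/q'}\ge c\kappa$. Thus $p\ge q'/(q'-1)$, and we let $q'\downarrow q$.
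\end{proof}

\section{Extensions}\label{sec_ext}

\subsection{The other update order and random schedules}

The method of \cite[Section 5.1]{RR} updates $\alpha$ before $w$. The substitution $(u,v,B)\mapsto(v,-u,B^T)$ turns its error recurrence into that of Quartz and preserves the right side of \eqref{gap}. All our bounds on $T$ for Quartz therefore apply to it.

Drawing the schedule at random does not help either.

\begin{corollary}
Let the schedule be random and independent of the problem. Let $\bar T(\kappa)$ be the supremum, over starting points and problems with condition number at most $\kappa$, of the expected number of steps needed to halve the gap. Then Theorem \ref{th_main}(a) holds for $\bar T$.
\end{corollary}

\begin{proof}
The problems in Lemma \ref{lm_hard} do not depend on the schedule. Letting $K\to\infty$ there gives $\mathbb E\,\tau(S)\le\bar T(1+S^2)$ for $\eps=\frac12$. Suppose that the claim fails for some $b>\frac12$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\tau(2^l)\le l^2\,\bar T(1+4^l)$ for all large $l$. Since $\tau$ is nondecreasing, \eqref{toogood} then holds almost surely for any fixed $b'\in(1,2b)$. We have shown that this is impossible.
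\end{proof}

\subsection{Methods that escape the bound}

The exponent $2$ is a property of Algorithm \ref{alg}, and other methods can avoid it without feedback. For example, run Quartz from $x^0$ with $\theta=2^{-l}$ for $\lceil C2^l\log(1/\eps)\rceil$ steps, then discard the result and increase $l$ by one. By Lemma \ref{lm_stable}, a good iterate appears within $O(\sqrt\kappa\log(1/\eps))$ steps in total.

Two unaccelerated methods of \cite{RR} avoid it even without restarts. In PDFP1, which relaxes the separable optimality conditions, the errors satisfy
\[
u^k=\big(I-\theta_k(I+BB^T)\big)u^{k-1},\qquad v^k=\big(I-\theta_k(I+B^TB)\big)v^{k-1}.
\]
Modified Quartz \cite[Section 5.2]{RR} has the same recurrence for $v^k$, with $u^k=Bv^{k-1}$. We include the next bound for comparison. It is an application of the classical asymptotics of canonical products \cite{Levin}.

\begin{proposition}\label{pr_sep}
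Let $\frac12<p<1$. There is a constant $C_p$ such that PDFP1 and Modified Quartz with $\theta_k=(C_p\log(1/\eps)/k)^{1/p}$ satisfy $T(\kappa,\eps)=O(\kappa^p\log(1/\eps))$, where the implied constant depends only on $p$.
\end{proposition}

\begin{proof}
Let $F_k(\xi)=\prod_{j\le k}(1-\theta_j\xi)$. For both methods,
\[
f(x^k)\le f(x^0)\max_{1\le\xi\le\kappa}\big(F_k(\xi)^2+\xi F_{k-1}(\xi)^2\big).
\]
Put $\psi(t)=\log|1-t^{-1/p}|$ and $z=C_p\xi^p\log(1/\eps)$, so that $\log|F_k(\xi)|=\sum_{j\le k}\psi(j/z)$. The function $\psi$ decreases on $(0,1)$, and it is increasing and negative on $(1,\infty)$. Also $\int_0^\infty\psi=\pi\cot(\pi p)<0$. Choose $K\ge2$ and $\delta>0$ with $\int_0^K\psi\le-2\delta$. For $k\ge Kz$, comparing the sum with an integral on each side of $1$ gives
\[
\frac1z\sum_{j\le k}\psi(j/z)\le\int_0^K\psi-\int_{\lfloor z\rfloor/z}^{(\lfloor z\rfloor+1)/z}\psi .
\]
The last integral tends to $0$ as $z\to\infty$. So, for $C_p$ large, $|F_k(\xi)|\le\exp(-\delta z)$. For $k\ge1+KC_p\kappa^p\log(1/\eps)$, the gap ratio is thus at most $\max_{\xi\ge1}2\xi\exp(-2\delta z)$. This is at most $\eps$ if $C_p$ is large enough.
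\end{proof}

Table \ref{tab} compares the methods. The fastest method when $\sigma_1$ is known is among the slowest when a schedule must serve all problems.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Method & Best constant $\theta$ \cite{RR} & Schedule independent of $\sigma_1$\\
\hline
Quartz & $\sqrt\kappa$ & $\kappa^{2-o(1)}$ (optimal)\\
Jacobi (PDFP2) & $\kappa$ & $\kappa^{2-o(1)}$ (optimal)\\
PDFP1, Modified Quartz & $\kappa$ & $O(\kappa^p)$ for any $p>\frac12$\\
\hline
\end{tabular}
\caption{Dependence of the complexity on $\kappa$ at fixed accuracy. Optimality is meant in the sense of Theorem \ref{th_main}.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec_concl}

The acceleration of deterministic Quartz depends on knowing the largest singular value in a way that no predetermined sequence of positive parameters can repair. Without restarts or feedback, the optimal exponent of $\kappa$ is $2$. We found the second term of this exponent, the exact trade-off with the accuracy, and the cost of knowing $\kappa$ only within a moderately wide interval. All results concern exact arithmetic, and the schedules that attain the bounds can pass through very large iterates.

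Positivity of the parameters is essential to our proofs of Lemmas \ref{lm_water} and \ref{lm_moments}. We do not know whether negative parameters can lower the exponent of Quartz.

\end{document}
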